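\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Roberts Theorem for Memoryless Honest Mechanisms with Dynamic Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which allocation and stopping rules a central planner can implement when agents are free to leave. The rules are memoryless, so they use only the current population and the current reports. Payments are arbitrary, and honesty is required in periodic ex post equilibrium. Each agent privately knows his valuation, his outside option, and a forecast of his next type. The possible forecasts form a convex set whose affine hull contains all point masses; this set can be arbitrarily close to one known distribution. We consider rules that are anonymous, or that let every agent secure some good by bidding high enough. Among these, the rules that can be used after the initial period are exactly those that admit one weighted potential common to all agents. If such a rule is deterministic, then outside a null set it maximizes expected weighted surplus plus posted prices that do not depend on the reports. The valuation domain can be any convex set with nonempty interior. Voluntary exit therefore forces the conclusion of Roberts' theorem in single-unit and combinatorial auctions, to which the static theorem does not apply.
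\end{abstract}

\section{Introduction}

Many multi-agent systems allocate a resource repeatedly among participants who learn about their needs over time and who may quit. The efficient policy of such a system can be implemented by Groves-type payments (e.g., \cite{BV,AS}). A designer who cares about profit, fairness, or computation wants other policies, and needs to know which of them are compatible with honest behavior.

Zhang and Zhu \cite{ZZ} posed this question for a central planner (CP, she) who faces a shrinking population. Their allocation rules depend on the current reports, and each agent (he) decides both what to report and when to stop. They attach characterizing functions to each agent and use a posted price to steer the departures. They ask which allocation rules can be implemented and how far the CP can control the population. Their preferences are scalar and follow known kernels. In such one-dimensional models, monotonicity conditions yield large families of implementable rules (see, e.g., \cite{PST,KS}).

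This paper shows that these families collapse when agents also hold private information about their outside options and about how their preferences will evolve. We work with memoryless rules, periodic ex post honesty, voluntary stopping, and a rich set of forecasts. For rules that are anonymous or decisive, we answer both questions in every period after the initial one. The agents' characterizing functions must reduce, up to constant weights, to a single common function (Theorem~\ref{thm:potential}). A deterministic rule must almost everywhere maximize weighted surplus plus posted prices (Theorem~\ref{thm:roberts}). Both conditions are also sufficient. Weights and posted prices are thus the only instruments of a CP who uses a deterministic rule of this class. In particular, ironing, nonlinear handicaps, and proportional sharing are all honest with a fixed population, but no payments and no memoryless stopping rule keep them honest once agents can leave.

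The reason is that an agent's value of staying depends on the strength of his rivals, so his stopping threshold must respond to their forecasts. A rival can then misreport to push him out. Payments can deter this only if the threshold ranks the rival's forecasts in the same order as the rival's own stake in the departure. We show that this forces the effect of $j$ on $i$ to be proportional to the effect of $i$ on $j$.

Roberts' theorem \cite{Roberts} needs unrestricted valuations over at least three outcomes. It fails for a single unit, where every monotone rule is implementable \cite{Myerson}. For combinatorial auctions, Lavi, Mu'alem, and Nisan \cite{LMN} obtain almost affine maximizers from decisiveness together with an independence condition, which we do not need. Dynamic affine maximizers are used as a search class in \cite{Curry}, and \cite{Yoon} proves uniqueness of the payments when the rule is already known to be efficient.

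The closest ideas come from static problems with interdependent values. Jehiel, Meyer-ter-Vehn, Moldovanu, and Zame \cite{JMMZ} show that ex post implementation requires certain rates of information substitution to agree across agents, and that this fails for generic valuations. The first three of these authors relate implementation to potentials and extend Roberts' theorem to some classes of interdependent valuations \cite{JMM}. Our Proposition~\ref{prop:reciprocity} is a relative of the condition in \cite{JMMZ} that needs no smoothness. Here, however, values are private. The interdependence is created by the CP's own future rule, so the condition becomes an equation for that rule, which we solve.

\textbf{Information structure.} The agents form a set $I=\{1,\dots,n\}$ and the periods are $t=0,\dots,T$, with $T\ge1$. The population in period $0$ is $I$. An agent who is present in period $t$ privately observes his type
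\[
x_i=(v_i,z_i,\theta_i)\in X_t\equiv V\times\R\times\Theta_t .
\]
His \emph{valuation} $v_i$ lies in a convex set $V\subseteq\R^d$ with nonempty interior. His \emph{outside option} is $z_i$. His \emph{forecast} $\theta_i$ is a probability measure on $X_{t+1}$. If he stays, his next type is drawn from $\theta_i$, independently of everything else. The sets $X_{T+1}$ and $\Theta_T$ are singletons, and payoffs after period $T$ are zero. All functions are taken to be measurable and all payoffs integrable, which is no restriction when forecasts have finite support.

\begin{assumption}\label{as:rich}
(Rich forecasts) Each $\Theta_t$ is convex, and its affine hull contains every point mass on $X_{t+1}$.
\end{assumption}

One example is the set of all finitely supported distributions. Another is the set of all $(1-\eta)K_t+\eta\nu$, where $K_t$ is a known distribution, $\nu$ is finitely supported, and $0\le\eta\le\eta_0$. Here $\eta_0\in(0,1]$ can be as small as we like.

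\textbf{Mechanism.} When the population is $S\subseteq I$, the feasible allocations form a finite nonempty set $A^S_t\subseteq(\R^d)^S$. A \emph{decision} $(a,R)$ consists of an allocation $a\in A_t^S$ and the set $R\subseteq S$ of agents who continue. It gives agent $i$ the utility
\[
u_i(a,R;x)\equiv\ip{v_i}{a_i}+z_i\ind{i\notin R}.
\]
A (memoryless) \emph{rule} $\sigma$ specifies a lottery $\sigma_t^S(x)$ over decisions for each profile of current reports $x\in X_t^S$. A \emph{history} $h$ lists all earlier reports and realized decisions. A \emph{mechanism} is a rule together with expected payments $p_{i,t}(h,x)$ to the agents who are present. These may depend on the whole history, and they subsume the three payment rules of \cite{ZZ}.

For a single unit, $d=1$ and $a_i\in\{0,1\}$, and lotteries represent divisible shares. For a combinatorial auction, the coordinates are the nonempty bundles and $a_i$ indicates the bundle that $i$ receives.

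\textbf{Conventions.} We write $S-i$ for $S\setminus\{i\}$. Two profiles are \emph{$i$-neighbors} if they differ at most in coordinate $i$. A \emph{mixed difference} in coordinates $i,j$ is the alternating sum of a function over the four corners of a rectangle in these coordinates. For a function $f$ on $X_{t+1}^R$, let $\bar f(\theta_R)$ be its expectation under $\otimes_{i\in R}\theta_i$. It is affine in each $\theta_i$, and it extends to the affine hull of $\Theta_t$, where it equals $f$ at point masses. Hence, if the mixed differences of $\bar f$ in $i,j$ vanish, so do those of $f$. Functions of a decision are extended linearly to lotteries. Table~\ref{tab} collects the main symbols.

\begin{table}[htbp]
\centering
\caption{Main Symbols}\label{tab}
\begin{tabular}{c|l}
\toprule
$S$, $R$ & current population, continuing agents\\
$\phi^S_{i,t}$ & characterizing function of agent $i$\\
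$W_i^S$ & expectation of $\phi^S_{i,1}$ given the period-$0$ forecasts\\
$D_{ij}W$ & bilinear part of $W$ in the forecasts of $i$ and $j$\\
$H_i^S$ & stopping threshold of agent $i$\\
$\lambda_i$, $\Phi_t^S$, $\beta_t^S$ & weights, potential, posted prices\\
\bottomrule
\end{tabular}
\end{table}

\section{Decision-Making Model}

Each agent maximizes the expected sum of his utilities and payments. Let $C_{i,t}(h,y;x_i)$ be this sum from period $t$ on when the history is $h$, the true profile is $y$, agent $i$ now reports $x_i$, and all other present and future reports are honest. His honest payoff is $U_{i,t}(h,y)\equiv C_{i,t}(h,y;y_i)$.

\subsection{Voluntary Stopping}

In a direct mechanism an agent conveys his wish to stop through his report. The CP may reward or penalize a departure, but she can neither hold an agent nor expel him regardless of what is at stake for him.

\begin{assumption}\label{as:exit}
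(Voluntary stopping) For every $t$, $S$, and profile $(v,\theta)$ of valuations and forecasts, there is a number $B(v,\theta)>0$ with the following property. For all $z\in\R^S$ and $i\in S$, agent $i$ surely leaves if $z_i\ge B(v,\theta)$, and he surely stays if $z_i\le-B(v,\theta)$.
\end{assumption}

In particular, every $S\subseteq I$ can occur in every period $t\ge1$.

\subsection{Honest Implementability}

\begin{definition}\label{def:honest}
A mechanism is \emph{honest} if $U_{i,t}(h,y)\ge C_{i,t}(h,y;x_i)$ for all $t$, $h$, $y$, $i$, and $x_i$. A rule is \emph{implementable} if it belongs to an honest mechanism.
\end{definition}

This is periodic ex post incentive compatibility \cite{BV}. By backward induction it also excludes deviations that last several periods. Given \emph{characterizing functions} $\phi^S_{i,t}:X_t^S\to\R$, with $\phi^S_{i,T+1}=0$, define
\[
Q_{i,t}(a,R;x)\equiv u_i(a,R;x)+\ind{i\in R}\,\bar\phi^R_{i,t+1}(\theta_R).
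\]
The next lemma removes the payments. It is a dynamic form of Rochet's subgradient condition \cite{Rochet}, in the spirit of the distance inequalities of \cite{ZZ}.

\begin{lemma}\label{lem:char}
A rule is implementable if and only if there are characterizing functions such that, for all $t$, $S$, $i\in S$, and $i$-neighbors $x,y\in X_t^S$,
\begin{equation}\label{eq:char}
\phi^S_{i,t}(y)-\phi^S_{i,t}(x)\ \ge\ Q_{i,t}(\sigma_t^S(x);y)-Q_{i,t}(\sigma_t^S(x);x).
\end{equation}
Every solution of \eqref{eq:char} is the honest payoff in some honest mechanism.
\end{lemma}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

The solution concept of \cite{ZZ} is perfect Bayesian Nash equilibrium (PBNE). If past reports are disclosed, it leads to the same inequalities. Call a mechanism \emph{PBNE-honest with disclosure} if, at every history in every period $t\ge1$, honesty is optimal for every type of every agent who believes that the others' types follow the forecasts they last reported.

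\begin{proposition}\label{prop:pbne}
Let each $\Theta_t$ be the set of all finitely supported distributions, and let Assumption~\ref{as:exit} hold. If a mechanism is PBNE-honest with disclosure, then its rule for periods $1,\dots,T$, started from population $I$, is implementable in the sense of Definition~\ref{def:honest}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pbne}.\end{proof}

For such mechanisms, all results below hold with the periods shifted by one.

Our theorems require one of two conditions on period $1$. Let $x^{ij}$ be the profile $x$ with the types of $i$ and $j$ exchanged.

\begin{definition}\label{def:AD}
An implementable rule is \emph{anonymous} if \eqref{eq:char} has a solution with $\phi^S_{i,1}(x^{ij})=\phi^S_{j,1}(x)$ for all $S$, $x$, and $i,j\in S$.

A rule is \emph{decisive} if there is $e\in\R^d$, with $V+ce\subseteq V$ for all $c\ge0$, such that the following holds. Let $q_i^S(x)$ be the expectation of $\ip{e}{a_i}$ under $\sigma_1^S(x)$. For all $S$, $x$, and $i\in S$, if $v_i$ is replaced by $v_i+ce$ and $c\to\infty$, then $q_i^S\to1$ and $q_j^S\to0$ for $j\ne i$.
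\end{definition}

Anonymity is stated for payoffs, as in \cite{AshSer}, so ties may be broken by name. An implementable rule that commutes with relabelings of the agents is anonymous, because a solution of \eqref{eq:char} can be averaged over the relabelings. Decisiveness is a variant of the condition in \cite{LMN}. It holds when there is one good that any agent can secure by bidding enough for it.

\subsection{Threshold Rule}

Fix a solution of \eqref{eq:char} and put $W_i^S\equiv\bar\phi^S_{i,1}$, a function on $\Theta_0^S$. Suppose that in period $0$ the agents in $S-i$ are eager to stay and those outside $S$ are eager to leave. The decision about agent $i$ is then described by a threshold $H_i^S$ for his outside option. Agent $j$'s stake in this decision is $W_j^S-W_j^{S-i}$.

\begin{lemma}\label{lem:threshold}
Let an implementable rule satisfy Assumption~\ref{as:exit}. For every $S$ and $i\in S$ there is a function $H_i^S:\Theta_0^S\to\R$ such that:
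\begin{itemize}
\item[(1)] $H_i^S-W_i^S$ does not depend on $\theta_i$;
\item[(2)] if $j\in S-i$ and $\theta,\theta'$ are $j$-neighbors, then
\[
(W_j^S-W_j^{S-i})(\theta)>(W_j^S-W_j^{S-i})(\theta')\ \Longrightarrow\ H_i^S(\theta)\ge H_i^S(\theta').
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

\section{Characterizing the Implementable Rules}

Let $L$ be the linear span of the differences of forecasts in $\Theta_0$. By Assumption~\ref{as:rich}, it contains all differences of point masses. For distinct $i,j\in S$ and fixed forecasts of the other agents, let $D_{ij}W$ be the bilinear part of $W$ in $(\theta_i,\theta_j)$. It is a bilinear form on $L\times L$. The form $D_{ij}W_i^S$ measures the effect of $j$ on the marginal payoff of $i$, and $D_{ij}W_j^S$ measures the reverse effect. With a fixed population these two effects need not be proportional. With voluntary stopping they must be, even if the rule is neither anonymous nor decisive.

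\begin{proposition}\label{prop:reciprocity}
Let Assumptions~\ref{as:rich} and \ref{as:exit} hold and let the rule be implementable. Fix $S$, distinct $i,j\in S$, and the forecasts of the other agents in $S$.
\begin{itemize}
\item[(1)] The forms $D_{ij}W_i^S$ and $D_{ij}W_j^S$ are linearly dependent.
\item[(2)] If $D_{ij}W_j^S$ has rank at least two, then $D_{ij}W_i^S=\alpha D_{ij}W_j^S$ for some $\alpha\ge0$.
\item[(3)] If the two forms are transposes of each other on a subspace of $L$, then they are equal on that subspace.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:reciprocity}.\end{proof}

Given weights $\lambda_i>0$ and functions $\Phi_t^S:X_t^S\to\R$, with $\Phi^S_{T+1}=0$, define the \emph{weighted surplus} of a decision for population $S$ by
\[
J_t(a,R;x)\equiv\sum_{i\in S}\lambda_iu_i(a,R;x)+\bar\Phi^R_{t+1}(\theta_R).
\]
We call $(\lambda,\Phi)$ a \emph{potential} of the rule if, for all $t\ge1$, all $S$, and all $x,y\in X_t^S$ that differ in the type of one agent,
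\begin{equation}\label{eq:pot}
\Phi_t^S(y)-\Phi_t^S(x)\ \ge\ J_t(\sigma_t^S(x);y)-J_t(\sigma_t^S(x);x).
\end{equation}
The weights depend neither on the period nor on the population. Our first theorem allows randomized rules.

\begin{theorem}\label{thm:potential}
Let Assumption~\ref{as:rich} hold.
\begin{itemize}
\item[(1)] Every implementable rule that satisfies Assumption~\ref{as:exit} and is anonymous or decisive has a potential. In the anonymous case all weights can be taken equal to one.
\item[(2)] Every rule for periods $1,\dots,T$ that satisfies Assumption~\ref{as:exit} and has a potential extends to an implementable rule for periods $0,\dots,T$ that satisfies Assumption~\ref{as:exit}.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:potential}.\end{proof}

Thus a single anonymous or decisive period constrains all later periods, whatever is allocated in them.

For deterministic rules the potential can be computed. \emph{Posted prices} are numbers $\beta_t^S(a,R)\in\R\cup\{-\infty\}$, independent of all reports, such that for each $t,S,R$ at least one of them is finite. Together with the weights they define $\Phi$ by the backward recursion
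\begin{equation}\label{eq:bellman}
\Phi_t^S(x)=\max_{a\in A_t^S,\ R\subseteq S}\big\{J_t(a,R;x)+\beta_t^S(a,R)\big\}.
\end{equation}

\begin{theorem}\label{thm:roberts}
Let Assumptions~\ref{as:rich} and \ref{as:exit} hold. Let the rule be implementable, deterministic, and anonymous or decisive. Then there are positive weights (equal to one in the anonymous case) and posted prices such that, for all $t\ge1$ and all $S$, the decision $\sigma_t^S(x)$ is the maximizer in \eqref{eq:bellman} whenever the maximizer is unique and the valuations are interior to $V$. For each $\theta$, this covers all $(v,z)$ outside a Lebesgue-null set.

Conversely, for any positive weights and any posted prices, a rule that always selects a maximizer in \eqref{eq:bellman} is implementable and satisfies Assumption~\ref{as:exit}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:roberts}.\end{proof}

In the converse, if $(a,R)$ is the selected decision, suitable payments are given by
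\[
\lambda_i\,p_{i,t}(x)=\sum_{j\in S-i}\lambda_ju_j(a,R;x)+\ind{i\notin R}\bar\Phi_{t+1}^R(\theta_R)+\beta_t^S(a,R).
\]
The three terms are a running payment, a terminal payment, and a posted price.

Theorem~\ref{thm:roberts} applies, for example, to combinatorial auctions in which $V$ consists of all monotone valuations or of all monotone submodular valuations. Let $e$ be the valuation that equals one on the bundles containing a given item and zero elsewhere. A deterministic rule whose period-$1$ allocation always attains a fixed positive fraction of the maximal total valuation is decisive. If it is implementable under Assumptions~\ref{as:rich} and \ref{as:exit}, it therefore has the form \eqref{eq:bellman}.

\subsection{Consequences for the CP's Problem}

For the rules covered by Theorem~\ref{thm:roberts}, the CP's choice after period $0$ reduces, outside null sets, to the finitely many numbers $\lambda_i$ and $\beta_t^S(a,R)$. This is so whatever her objective is.

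In practice the CP often starts from \emph{spot rules} $b_t^S$, $t\ge1$, which map the current valuations $v\in V^S$ to the convex hull of $A_t^S$. Call them \emph{sustainable} if they give the expected allocations of some implementable rule that satisfies Assumption~\ref{as:exit}. Call them \emph{symmetric} if $b^S_{i,t}(v^{ij})=b^S_{j,t}(v)$ always holds. Decisiveness involves only expected allocations, so it makes sense for spot rules.

\begin{corollary}\label{cor:spot}
Let Assumption~\ref{as:rich} hold. Symmetric or decisive spot rules are sustainable if and only if there are weights $\lambda_i>0$ and functions $\Psi_t^S:V^S\to\R$ such that $\lambda_ib^S_{i,t}(v)$ is a subgradient of $\Psi_t^S(\cdot,v_{-i})$ at $v_i$, for all $t\ge1$, $S$, $i\in S$, and $v$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:spot}.\end{proof}

The following spot rules for two agents with $V=(0,\infty)$ are all honest, with suitable payments, when the population is fixed.
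\begin{itemize}
\item \emph{Nonlinear handicaps.} Agent $1$ wins if $v_1\ge v_2^2$, and agent $2$ wins otherwise. This is not sustainable, since Lemma~\ref{lem:convex} in the Appendix would make the boundary a straight line. Curved boundaries are typical of optimal auctions for asymmetric bidders \cite{Myerson}.
\item \emph{Ironing.} The higher valuation wins, but a fair coin decides if the two are equal or both lie in $[1,2]$. Take a rectangle with both values of $v_1$ in $(1,2)$, one value of $v_2$ in $(1,2)$, and the other below $1$. The mixed difference of $\Psi$ is negative when computed from agent $1$'s allocation and zero when computed from agent $2$'s. So the rule is not sustainable.
\item \emph{Equal cost sharing.} A public project is built if both valuations exceed $1$. This is not sustainable, since by Lemma~\ref{lem:convex} the building region would be bounded by a straight line.
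\item \emph{Smooth sharing.} A smooth rule needs $\lambda_1\,\partial b_1/\partial v_2=\lambda_2\,\partial b_2/\partial v_1$. The shares $v_i/(v_1+v_2)$ fail this test. The shares $\exp(v_i)/(\exp(v_1)+\exp(v_2))$ are the gradient of a convex function and pass it.
\end{itemize}

\subsection{Role of the Assumptions}

Assumption~\ref{as:exit} cannot be dropped. If nobody ever leaves, any dominant-strategy mechanism can be repeated in every period. For the same reason the allocation of period $0$, which no stopping decision precedes, can be any dominant-strategy spot rule.

Assumption~\ref{as:rich} cannot be dropped either. Let $n=2$ and $T=1$. In period $1$, use the nonlinear handicap above, give the unit to a lone agent, and let $i$ leave if $z_i>0$. Then we can take $\phi^I_{1,1}=(v_1-v_2^2)^++z_1^+$ and $\phi^I_{2,1}=(v_2-\sqrt{v_1})^++z_2^+$. Let $\Theta_0$ be the segment between two forecasts whose distribution functions of $v$ are strictly ordered on $(0,\infty)$. Now $D_{12}W^I_1$ and $D_{12}W^I_2$ are two negative numbers, so positive weights make them equal. Hence one function of $(\theta_1,\theta_2)$ has the same increments in $\theta_i$ as $\lambda_iW_i^I$, for both $i$. Maximizing the corresponding weighted surplus in period $0$ satisfies \eqref{eq:char}. This explains why the rigidity need not appear with one-dimensional information, as in \cite{ZZ}.

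Some condition like those of Definition~\ref{def:AD} is also needed. In the same two-period model, now with rich forecasts, offer the unit at price $1$ first to agent $1$ and then to agent $2$. Let agent $1$ stop optimally, and let agent $2$ stop optimally given agent $1$'s report. This mechanism is honest. It has $D_{12}W_1^I=0\ne D_{12}W_2^I$, so it has no potential.

Learning-by-doing can be included by letting a type contain one forecast for each allocation that the agent may receive. Then $Q_{i,t}$ and $J_t$ are evaluated at the forecasts selected by $a$. Lemma~\ref{lem:char} is unchanged, and the other arguments only need to vary forecasts that are the same for all allocations. So Theorem~\ref{thm:potential} holds on the larger type space. The formula of Theorem~\ref{thm:roberts} is then established only at profiles whose current forecasts do not depend on the allocation.

\section{Conclusion}

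With rich private forecasts and voluntary stopping, periodic ex post honesty forces an anonymous or decisive memoryless rule to have a weighted potential after the initial period. Deterministic rules of this class are almost everywhere dynamic affine maximizers, so the CP controls the population only through weights and posted prices. We have not characterized rules that remember past reports, Bayesian implementation without disclosure, or rules that are neither anonymous nor decisive. For the last class, Proposition~\ref{prop:reciprocity} remains a necessary condition.

\appendices

\section{Proof of Lemma~\ref{lem:char}}\label{app:char}

Take an honest mechanism. For each $t$ and each population $S$ that can occur at $t$, fix one history $h_t^S$ leading to $S$, and put $\phi^S_{i,t}=U_{i,t}(h_t^S,\cdot)$. We show by backward induction that, for every history $h$ leading to $S$, the difference $U_{i,t}(h,x)-\phi^S_{i,t}(x)$ does not depend on $x_i$. This is trivial at $T+1$.

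Suppose that it holds at $t+1$, and let $x,y$ be $i$-neighbors. After the reports $x$, the expectation of $U_{i,t+1}-\phi^R_{i,t+1}$ does not depend on the true forecast of $i$. Hence
\[
C_{i,t}(h,y;x_i)=Q_{i,t}(\sigma_t^S(x);y)+c(h,x),
\]
where $c$ does not involve $y_i$. Honesty at $h$ therefore says exactly that \eqref{eq:char} holds with $U_{i,t}(h,\cdot)$ on the left. In particular, \eqref{eq:char} holds.

Let $x^s=(1-s)x+sy$ and $g(s)=Q_{i,t}(\sigma_t^S(x^s);y)-Q_{i,t}(\sigma_t^S(x^s);x)$. The function $Q_{i,t}$ is affine in the type of $i$. Applying the inequality in both directions on $k$ equal steps gives
\begin{equation}\label{eq:riemann}
\frac1k\sum_{l=0}^{k-1}g(l/k)\ \le\ U_{i,t}(h,y)-U_{i,t}(h,x)\ \le\ \frac1k\sum_{l=1}^{k}g(l/k).
\end{equation}
The bounds do not involve $h$, and they differ by $(g(1)-g(0))/k$. So the increment is the same for all $h$, which completes the induction.

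Conversely, given a solution of \eqref{eq:char}, pay $p_{i,t}(x)=\phi^S_{i,t}(x)-Q_{i,t}(\sigma_t^S(x);x)$. Backward induction gives $U_{i,t}=\phi^S_{i,t}$, and \eqref{eq:char} becomes the honesty constraint.\qed

\section{Proof of Proposition~\ref{prop:pbne}}\label{app:pbne}

For $t\ge1$, let $\mu_h$ be the belief of $i$ about the others' types at $h$, and let $U'_{i,t}(h,x_i)$ be his expected honest payoff. Point masses are forecasts and stopping is voluntary. So for each $S$ and $x_{-i}$ we can fix a history $h$ leading to $S$ at which $\mu_h$ is the point mass at $x_{-i}$. Put $\phi^S_{i,t}(x)=U'_{i,t}(h,x_i)$ for this history.

We claim that $U'_{i,t}(h,x_i)-\int\phi^S_{i,t}(x_i,\cdot)\,d\mu_h$ does not depend on $x_i$, for every $h$ leading to $S$. Suppose that this holds at $t+1$. Then type $y_i$ who reports $x_i$ at $h$ obtains
\[
\int Q_{i,t}\big(\sigma_t^S(x_i,x_{-i});(y_i,x_{-i})\big)\,d\mu_h(x_{-i})+c(h,x_i).
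\]
So $U'_{i,t}(h,\cdot)$ satisfies the $\mu_h$-average of \eqref{eq:char}. At the histories fixed above this is \eqref{eq:char} itself. For a general $h$, the function $\int\phi^S_{i,t}\,d\mu_h$ then satisfies the same averaged inequality. The argument of \eqref{eq:riemann} shows that the two functions have equal increments, which proves the claim at $t$. Thus \eqref{eq:char} holds for all $t\ge1$, and Lemma~\ref{lem:char} applies.\qed

\section{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}

Work in period $0$. Fix all valuations and the forecasts of the agents outside $S$, and write $B(\theta)$ for the bound in Assumption~\ref{as:exit}. Give outside option $-B$ to the agents in $S-i$, outside option $B$ to the agents outside $S$, and outside option $z$ to $i$. If $B\ge B(\theta)$, the continuing set is $S$ with some probability $\pi_B(\theta,z)$, and it is $S-i$ otherwise. Put
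\[
H_B(\theta)=\sup\{z:\pi_B(\theta,z)\ge1/2\}\in[-B(\theta),B(\theta)].
\]
Below, $B$ exceeds both $B(\theta)$ and $B(\theta')$.

Let $\theta,\theta'$ be $i$-neighbors. Add \eqref{eq:char} for agent $i$ to its reverse. The allocation terms cancel because the valuations agree, and we get
\[
\big[\pi_B(\theta',z')-\pi_B(\theta,z)\big]\big[(W_i^S(\theta')-z')-(W_i^S(\theta)-z)\big]\ge0 .
\]
So $\pi_B(\theta,z)\ge1/2$ implies $\pi_B(\theta',z')\ge1/2$ for all $z'<z+W_i^S(\theta')-W_i^S(\theta)$. Hence $H_B(\theta')-H_B(\theta)\ge W_i^S(\theta')-W_i^S(\theta)$. Exchanging $\theta$ and $\theta'$ gives equality.

Let $\theta,\theta'$ be $j$-neighbors, and let $G=W_j^S-W_j^{S-i}$. The same step for agent $j$ gives
\[
\big[\pi_B(\theta,z)-\pi_B(\theta',z)\big]\big[G(\theta)-G(\theta')\big]\ge0\quad\text{for all }z.
\]
So $G(\theta)>G(\theta')$ implies $H_B(\theta)\ge H_B(\theta')$. Both properties pass to the finite function $H_i^S=\limsup_{B\to\infty}H_B$.\qed

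\section{Proof of Proposition~\ref{prop:reciprocity}}\label{app:reciprocity}

The main step is a Pexider-type argument. Nothing is assumed about the function $\kappa$ below.

\begin{lemma}\label{lem:key}
Let $P$ and $O$ be convex sets. Let $F,G:P\times O\to\R$ be affine in each argument, with bilinear parts $F^\circ,G^\circ$. Let $\kappa:O\to\R$ and $H(p,w)=F(p,w)-\kappa(w)$. Suppose that
\begin{equation}\label{eq:comon}
G(p,w)>G(p,w')\ \Longrightarrow\ H(p,w)\ge H(p,w').
\end{equation}
\begin{itemize}
\item[(1)] If $G^\circ$ has rank at least two, then $F^\circ=\alpha G^\circ$ for some $\alpha\ge0$. If, in addition, $O$ is finite-dimensional and relatively open, then $H-\alpha G$ does not depend on $w$.
\item[(2)] If $G^\circ=m\otimes\ell\ne0$ for linear functionals $m,\ell$, then $F^\circ=m'\otimes\ell$ for some $m'$.
\end{itemize}
\end{lemma}

\begin{proof}
Any finitely many directions of $O$ are directions of a polytope in $O$, and hence of its relative interior. We can always include directions that witness the rank of $G^\circ$, and in (1) these determine $\alpha$. It therefore suffices to treat an open convex set $O\subseteq\R^k$.

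Let $f(p)$ and $g(p)$ be the gradients of $F(p,\cdot)$ and $G(p,\cdot)$. They are affine in $p$. Suppose that $g(p)\ne0$. To each level set of $\ip{g(p)}{\cdot}$ in $O$, assign the convex hull of the values of $H(p,\cdot)$ on it. By \eqref{eq:comon} these intervals have disjoint interiors. So $H(p,\cdot)$ is constant on all but countably many level sets. Call the level sets on which it is constant \emph{$p$-regular}.

\emph{Case 1: some $g_1=g(p_1)$ and $g_2=g(p_2)$ are linearly independent.} This always holds in (1). Choose $\xi$ with $\ip{g_1}{\xi}=1$ and $\ip{g_2}{\xi}=0$, and put $\alpha=\ip{f(p_1)-f(p_2)}{\xi}$. On any level set of $g_1$, the functional $g_2$ takes an open interval of values. So this level set contains a point $w$ of a $p_2$-regular level set. Now $H(p_2,\cdot)$ is constant along $w+r\xi$, and $H(p_1,\cdot)-H(p_2,\cdot)=F(p_1,\cdot)-F(p_2,\cdot)$ is affine. Hence
\[
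H(p_1,w+r\xi)=H(p_1,w)+\alpha r\quad\text{for small }|r|.
\]
Let $w'\in O$ be any point for which $r=\ip{g_1}{w'-w}$ is small. By \eqref{eq:comon}, $H(p_1,w')$ lies between the values at $w+(r-\varepsilon)\xi$ and $w+(r+\varepsilon)\xi$. Letting $\varepsilon\downarrow0$ gives $H(p_1,w')=H(p_1,w)+\alpha r$. Thus $H(p_1,\cdot)-\alpha\ip{g_1}{\cdot}$ is locally constant, and so constant on $O$. It follows that $\kappa$ is affine.

The gradient $\tilde f(p)=f(p)-\nabla\kappa$ of $H(p,\cdot)$ is now affine in $p$. When $g(p)\ne0$, \eqref{eq:comon} gives $\tilde f(p)=\alpha(p)g(p)$ with $\alpha(p)\ge0$, and $\alpha(p_1)=\alpha$. If $g(p)$ and $g(p')$ are independent, this relation at the midpoint of $p$ and $p'$ gives $\alpha(p)=\alpha(p')$. Every nonzero $g(p)$ is independent of $g_1$ or of $g_2$, so $\alpha(p)=\alpha$. If $g(p)=0$, the relation at the midpoint of $p$ and $p_1$ gives $\tilde f(p)=0$. Hence $\tilde f=\alpha g$ everywhere. This proves (1), and also (2) in this case.

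\emph{Case 2: no two of the $g(p)$ are independent.} Then we are in (2), and every $g(p)$ is a multiple of $\ell$. If $g(p)$ and $g(p')$ are nonzero, some level set of $\ell$ is regular for both. The affine function $F(p,\cdot)-F(p',\cdot)$ is constant on it, so $f(p)-f(p')$ is a multiple of $\ell$. A point with $g(p)=0$ is again handled by a midpoint. This proves (2).
\end{proof}

Apply Lemma~\ref{lem:key} with $p=\theta_i$, $w=\theta_j$, $F=W_i^S$, $G=W_j^S-W_j^{S-i}$, and $H=H_i^S$. Its hypotheses are the conclusions of Lemma~\ref{lem:threshold}. Write $M_i=D_{ij}W_i^S$ and $M_j=D_{ij}W_j^S$. Then $F^\circ=M_i$, and $G^\circ=M_j$ because $W_j^{S-i}$ does not involve $\theta_i$. This gives statement (2).

Statement (1) is trivial if one form is zero. If one form has rank at least two, it follows from (2), with $i$ and $j$ exchanged if necessary. If both have rank one, Lemma~\ref{lem:key}(2) shows that their factors in $\theta_j$ are proportional. Exchanging $i$ and $j$ shows the same for their factors in $\theta_i$.

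For (3), we may assume that the forms are nonzero on the subspace. Then $M_i=\alpha M_j$ by (1), and transposing twice gives $\alpha^2=1$. If $\alpha=-1$, then $M_j$ is antisymmetric and nonzero on the subspace. It then has rank at least two, which contradicts (2).\qed

\section{Proof of Theorem~\ref{thm:potential}}\label{app:potential}

For statement (1), we first find positive weights such that
\begin{equation}\label{eq:sym}
\lambda_iD_{ij}W_i^S=\lambda_jD_{ij}W_j^S
\end{equation}
for all $S$, all distinct $i,j\in S$, and all forecasts of the others. If the rule is anonymous, use the solution of \eqref{eq:char} given by Definition~\ref{def:AD}. The two forms are then transposes of each other, and Proposition~\ref{prop:reciprocity}(3) gives \eqref{eq:sym} with unit weights. Steps 1--3 treat decisive rules.

\emph{Step 1: three consequences of decisiveness.} Fix a type in $X_1$. For $s\ge0$, let $\delta_s$ be the point mass at this type with $se$ added to its valuation. Let $\theta'$ assign a forecast or a point mass to each agent in $S-i-j$. Listing the coordinates of $i$ and $j$ first, put
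\[
m(s,r)=W_i^S(\delta_{s+1},\delta_r,\theta')-W_i^S(\delta_s,\delta_r,\theta').
\]
By \eqref{eq:char}, $m(s,r)$ lies between the expectations of $q_i^S$ under $(\delta_s,\delta_r,\theta')$ and under $(\delta_{s+1},\delta_r,\theta')$. By bounded convergence, $m(s,r)\to1$ as $s\to\infty$, and $m(s,r)\to0$ as $r\to\infty$. Moreover,
\begin{equation}\label{eq:entries}
D_{ij}W_i^S[\delta_{s+1}-\delta_s,\ \delta_{r'}-\delta_r]=m(s,r')-m(s,r).
\end{equation}
\begin{itemize}
\item[(a)] \emph{The form $D_{ij}W_i^S$ has rank at least two.} Put $r_0=0$ and choose $s_1,r_1,s_2,r_2$, in this order, each sufficiently large. The values of \eqref{eq:entries} for $s\in\{s_1,s_2\}$ and $(r,r')\in\{(r_0,r_1),(r_1,r_2)\}$ form a matrix that is as close as we like to minus the identity.
\item[(b)] \emph{If the forms $D_{ij}W_i^S$ at two values of $\theta'$ are proportional, they are equal.} Indeed, put $r=0$ in \eqref{eq:entries}, let $r'\to\infty$, and then let $s\to\infty$. The limit is $-1$ for every $\theta'$.
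\item[(c)] \emph{For $k\in S-i-j$, the trilinear part $D_{ijk}W_i^S$ is not identically zero.} Otherwise the matrix in (a) would not change when the forecast of $k$ is replaced by $\delta_c$. But its entries tend to zero as $c\to\infty$, because $q_i^S$ does.
\end{itemize}
The same statements hold with $i$ and $j$ exchanged.

\emph{Step 2: weights for one population.} By (a) and Proposition~\ref{prop:reciprocity}(2), $D_{ij}W_i^S=\alpha(\theta')D_{ij}W_j^S$ with $\alpha(\theta')>0$, for every profile of forecasts $\theta'$. Let $\theta',\theta''$ differ in one forecast, and let $N',N''$ be the corresponding forms $D_{ij}W_j^S$. If $N'$ and $N''$ are independent, the relation at the midpoint gives $\alpha(\theta')=\alpha(\theta'')$. If they are proportional, (b) gives both $N'=N''$ and $\alpha(\theta')N'=\alpha(\theta'')N''$, with the same conclusion. So $\alpha$ is a constant $\alpha_{ij}^S$, and $\alpha^S_{ij}\alpha^S_{ji}=1$.

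For distinct $i,j,k$, taking trilinear parts gives
\[
D_{ijk}W_i^S=\alpha^S_{ij}\alpha^S_{jk}D_{ijk}W_k^S=\alpha^S_{ik}D_{ijk}W_k^S.
\]
By (c), $\alpha^S_{ij}\alpha^S_{jk}=\alpha^S_{ik}$. Hence $\alpha^S_{ij}=\lambda^S_j/\lambda^S_i$ for some positive weights $\lambda^S$.

\emph{Step 3: the weights survive a departure.} Let $i,j,k\in S$ be distinct, write $\lambda=\lambda^S$, and fix $\theta^*\in\Theta_0$. When all forecasts equal $\theta^*$, the forms $D_{ij}W_j^S$, $D_{ik}W_k^S$, and $D_{jk}W_j^{S-i}$ have rank at least two, by (a). Choose a polytope in $\Theta_0$ that contains $\theta^*$ and whose directions witness these ranks. Shrink it toward $\theta^*$ until the witnessing minors are nonzero whenever all forecasts lie in it. Let $O$ be its relative interior.

By the last part of Lemma~\ref{lem:key}(1), on $O^S$ the function $\lambda_iH_i^S-\lambda_j(W_j^S-W_j^{S-i})$ does not depend on $\theta_j$. Likewise, $\lambda_iH_i^S-\lambda_k(W_k^S-W_k^{S-i})$ does not depend on $\theta_k$. Taking mixed differences in $j,k$ gives, on $O^S$,
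\[
\lambda_jD_{jk}(W_j^S-W_j^{S-i})=\lambda_kD_{jk}(W_k^S-W_k^{S-i}).
\]
The terms for $S$ cancel by Step 2, and the terms for $S-i$ are nonzero. So $\alpha_{jk}^{S-i}=\alpha_{jk}^S$. Removing agents one at a time shows that $\lambda=\lambda^I$ satisfies \eqref{eq:sym} for every $S$.

\emph{Step 4: later periods.} From now on the rule is anonymous or decisive. Say that period $t$ is \emph{balanced} if, for all $S$ and distinct $i,j\in S$, the functions $\lambda_i\phi^S_{i,t}$ and $\lambda_j\phi^S_{j,t}$ have the same mixed differences in $i,j$. Period $1$ is balanced by \eqref{eq:sym} and Assumption~\ref{as:rich}.

Suppose that period $t<T$ is balanced. Fix the valuations and take a rectangle of forecasts in coordinates $i,j$. Give every agent the outside option $-B$, with $B$ so large that all agents stay at all four corners. Along an edge on which $\theta_i$ changes, \eqref{eq:char} in both directions shows that $\phi^S_{i,t}$ and $\bar\phi^S_{i,t+1}$ have the same increment. The same holds for $j$. So $\lambda_i\bar\phi^S_{i,t+1}$ and $\lambda_j\bar\phi^S_{j,t+1}$ have the same mixed difference on the rectangle. By Assumption~\ref{as:rich}, period $t+1$ is balanced.

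\emph{Step 5: the potential.} We use the construction of Monderer and Shapley \cite{MS}. For $t\ge1$, fix a profile $x^0\in X_t^S$ and put
\begin{equation}\label{eq:telescope}
\Phi_t^S(x)=\sum_{k\in S}\lambda_k\big[\phi^S_{k,t}(x_{\le k},x^0_{>k})-\phi^S_{k,t}(x_{<k},x^0_{\ge k})\big].
\end{equation}
Let $x_i$ change. The terms with $k<i$ do not move. A term with $k>i$ changes by a mixed difference of $\lambda_k\phi^S_{k,t}$ in $i,k$, which equals that of $\lambda_i\phi^S_{i,t}$. The changes therefore telescope to the change of $\lambda_i\phi^S_{i,t}(x)$. So $\Phi_t^S-\lambda_i\phi^S_{i,t}$ does not depend on $x_i$. For a fixed decision, $J_t$ and $\lambda_iQ_{i,t}$ then have the same increments between $i$-neighbors. Multiplying \eqref{eq:char} by $\lambda_i$ gives \eqref{eq:pot}, which proves statement (1).

For statement (2), let $\Phi_0^I(x)=\max_{a,R}J_0(a,R;x)$, and let $\sigma_0^I$ select a maximizer. Then \eqref{eq:pot} also holds for $t=0$, so $\phi^S_{i,t}=\Phi_t^S/\lambda_i$ solves \eqref{eq:char}. Removing $i$ from $R$ changes $\max_aJ_0$ by $\lambda_iz_i$ plus one of finitely many numbers that do not depend on $z$. This gives Assumption~\ref{as:exit} in period $0$.\qed

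\section{Proof of Theorem~\ref{thm:roberts}}\label{app:roberts}

\begin{lemma}\label{lem:convex}
Let $A\subseteq(\R^d)^S$ be finite and let $\Psi:V^S\to\R$. Suppose that for every $v$ there is $a(v)\in A$ such that each $a_i(v)$ is a subgradient of $\Psi(\cdot,v_{-i})$ at $v_i$. Then
\[
\Psi(v)=\max_{a\in A}\Big\{\sum_{i\in S}\ip{v_i}{a_i}+\beta(a)\Big\}
\]
for some $\beta:A\to\R\cup\{-\infty\}$.
\end{lemma}

\begin{proof}
Since $A$ is finite, $\Psi$ is Lipschitz. We may therefore replace $V$ by its interior. We first prove that $\Psi$ is convex, by induction on $|S|$. This is clear for one agent. Otherwise write $v=(y,w)$, where $y$ is the valuation of the first agent. By induction, $\Psi(y,\cdot)$ is convex.

Fix $(y_0,w_0)$. The function $\Psi(\cdot,w_0)$ is a maximum of finitely many affine functions. So one of them, with slope $b$, agrees with it both at $y_0$ and on an open ball around some $y_1\in V$. We claim that $a_1(y_1,w)=b$ for all $w$ near $w_0$. Otherwise $a_1(y_1,w)$ would equal one fixed $b'\ne b$ along a sequence $w\to w_0$. By continuity, $b'$ would be a subgradient of $\Psi(\cdot,w_0)$ at $y_1$, which is impossible. Hence, for $w$ near $w_0$,
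\[
\Psi(y,w)\ge\Psi(y_1,w)+\ip{y-y_1}{b},
\]
with equality at $(y_0,w_0)$. The right side is convex. Thus, at every $v$, we have $\Psi(v+\xi)+\Psi(v-\xi)\ge2\Psi(v)$ for all small $\xi$. If $\Psi$ exceeded its chord on some segment, this inequality would fail at the last point where the excess is largest. So $\Psi$ is convex.

On the dense set where $\Psi$ is differentiable, its gradient is $a(v)\in A$. There are thus only finitely many tangent planes at such points. Their maximum equals $\Psi$ on a dense set, and hence everywhere.
\end{proof}

Take a potential from Theorem~\ref{thm:potential}. Fix $t\ge1$ and $S$, and write $\Phi=\Phi_t^S$.

\emph{Dependence on outside options.} Fix $(v,\theta)$ and $B\ge B(v,\theta)$. By \eqref{eq:pot}, $\Phi$ as a function of $z_i$ has at every point a supporting line of slope $0$ or $\lambda_i$. Slope $0$ occurs at all $z_i\le-B$, and slope $\lambda_i$ occurs at all $z_i\ge B$. A supporting line is determined by its slope, so
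\[
\Phi(z)=\max\{\Phi(-B,z_{-i}),\ \Phi(B,z_{-i})+\lambda_i(z_i-B)\}.
\]
Let $z^{R,B}$ equal $-B$ on $R$ and $B$ on $S\setminus R$. Applying the last identity to each agent in turn gives
\begin{equation}\label{eq:corners}
\Phi(v,z,\theta)=\max_{R\subseteq S}\Big\{\Gamma_R(v,\theta)+\sum_{i\in S\setminus R}\lambda_iz_i\Big\},
\qquad
\Gamma_R(v,\theta)\equiv\Phi(v,z^{R,B},\theta)-B\sum_{i\in S\setminus R}\lambda_i .
\end{equation}
The slopes found above show that $\Gamma_R(v,\theta)$ is the same for all $B\ge B(v,\theta)$.

\emph{Dependence on forecasts.} Let $\theta,\theta'$ differ in one forecast, and take $B$ large enough for both. At $z^{R,B}$ the continuing set is $R$ in both cases. So \eqref{eq:pot} in both directions shows that $\Gamma_R(v,\cdot)$ and $\bar\Phi^R_{t+1}$ have the same increment. Hence $\Gamma_R(v,\theta)=\Psi_R(v)+\bar\Phi^R_{t+1}(\theta_R)$ for some function $\Psi_R$.

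\emph{Dependence on valuations.} Fix $\theta$. For each $v$, let $a(v)$ be an allocation that is chosen at $(v,z^{R,B},\theta)$ for infinitely many integers $B$. For an $i$-neighbor $v'$ of $v$, take such a $B$ that is large enough for both profiles. Then \eqref{eq:pot} gives
\[
\Psi_R(v')-\Psi_R(v)\ge\lambda_i\ip{v_i'-v_i}{a_i(v)}.
\]
Lemma~\ref{lem:convex}, applied to the vectors $(\lambda_ia_i)_{i\in S}$, yields
\[
\Psi_R(v)=\max_{a\in A_t^S}\Big\{\sum_{i\in S}\lambda_i\ip{v_i}{a_i}+\beta_t^S(a,R)\Big\}.
\]
Substituting into \eqref{eq:corners} proves \eqref{eq:bellman}.

\emph{The chosen decision.} Suppose that the valuations are interior and that the maximizer $(a^*,R^*)$ is unique. Then $\Phi$ is locally affine in $(v,z)$, with partial gradients $\lambda_ia_i^*$ and $\lambda_i\ind{i\notin R^*}$. By \eqref{eq:pot}, the chosen decision gives the same partial gradients, so it equals $(a^*,R^*)$. Distinct decisions have distinct gradients. For fixed $\theta$, ties are therefore confined to finitely many hyperplanes. The boundary of the convex set $V$ is also null.

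For the converse, a selection of maximizers satisfies \eqref{eq:pot} in all periods. So $\phi^S_{i,t}=\Phi_t^S/\lambda_i$ solves \eqref{eq:char}, and Appendix~\ref{app:char} gives the payments stated after the theorem. Assumption~\ref{as:exit} follows as at the end of Appendix~\ref{app:potential}, because each $R$ has a finite posted price.\qed

\section{Proof of Corollary~\ref{cor:spot}}\label{app:spot}

Suppose that the spot rules are sustainable. If they are decisive, take a potential from Theorem~\ref{thm:potential}, fix $(z,\theta)$, and put $\Psi_t^S(v)=\Phi_t^S(v,z,\theta)$. The subgradient property is \eqref{eq:pot}.

Suppose instead that they are symmetric. Fix $t\ge1$, and apply Proposition~\ref{prop:reciprocity} to the rule started in period $t-1$ from population $I$. Fix one outside option and one forecast in $\Theta_t$. Let $L'$ be spanned by the differences of point masses at types with these two components. By \eqref{eq:riemann}, the increments of $\phi^S_{i,t}$ in $v_i$ are line integrals of $b^S_{i,t}$. Symmetry therefore makes the two forms transposes of each other on $L'$, and so they are equal on $L'$. By Assumption~\ref{as:rich}, $\phi^S_{i,t}$ and $\phi^S_{j,t}$ have the same mixed differences in $(v_i,v_j)$ at these types. Formula \eqref{eq:telescope}, with unit weights and restricted to these types, gives $\Psi_t^S$.

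Conversely, given $\lambda$ and $\Psi$, define recursively
\[
\Phi_t^S(x)=\Psi_t^S(v)+\max_{R\subseteq S}\Big\{\sum_{i\in S\setminus R}\lambda_iz_i+\bar\Phi^R_{t+1}(\theta_R)\Big\}.
\]
Let the rule choose a maximizing $R$ and a lottery over allocations with mean $b_t^S(v)$. It satisfies \eqref{eq:pot} and Assumption~\ref{as:exit}, so Theorem~\ref{thm:potential}(2) applies.\qed

\end{document}
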